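# Exponential lower bounds for quasiconvex semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relaxations of box constrained problems in which a supremum of linear-fractional functions is minimized over a spectrahedron. The spectrahedron does not depend on the objective. The numerators and denominators may depend on it arbitrarily, provided that each quotient reproduces the objective.

Such relaxations can be far smaller than convex ones. A family of quadratic programs in $n$ variables is solved exactly with matrices of order $O(n^3)$, whereas a linear objective requires order $2^{\Omega(n^{1/4})}$. Our main result is that they nevertheless cannot remove the overestimation of interval arithmetic. For every $\eta>0$ there are $c>0$ and, for large $n$, trilinear functions on $[-1,1]^n$ with range in $[-\eta,\eta]$, for which no such relaxation of order $2^{cn}$ raises the interval bound $-1$ above $-1+\eta$ throughout the family. This remains true after subdivision into $2^{cn}$ boxes, if the relaxations at the vertices of each face are fixed in advance. Bilinear functions have a constant gap under the same conditions. The bounds are unconditional, and optimal up to the value of $c$.

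*AMS classification:* 90C26; 90C22; 68Q17

*Keywords:* Global optimization; Quasiconvex relaxation; Semidefinite programming; Extended formulation; Branch and bound

## 1. Introduction

A function on a convex set is *quasiconvex* if all of its sublevel sets are convex. Such functions can be minimized by bisection on the level, and they are more plentiful than convex functions. For example, a nonnegative convex function divided by a positive concave function is quasiconvex.

Jansson [9] used this ratio rule and several others to construct quasiconvex relaxations for a branch and bound method. His aim was to reduce the overestimation caused by dependence in interval arithmetic. He reports good results for problems which are nearly quasiconvex, and difficulties with NP-hard problems and with polynomials of higher degree. This raises two questions. Can a quasiconvex relaxation achieve something that no convex relaxation of comparable size achieves? And can quasiconvex relaxations of moderate size remove the overestimation in general?

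For convex relaxations, questions of size are treated in the model of Yannakakis [17], in which one lifted feasible set serves a whole family of objectives. Fiorini et al. [5] proved an exponential bound for linear descriptions of the cut polytope. Lee, Raghavendra and Steurer [13] proved the bound $2^{\Omega(n^{2/13})}$ for semidefinite descriptions, and the bound $n^{\Omega(\log n/\log\log n)}$ for semidefinite approximations of certain constraint satisfaction problems. For linear approximations, Kothari, Meka and Raghavendra [11] obtained $2^{n^{\Omega(1)}}$.

In all of these results the relaxed objective is linear. Braun, Pokutta and Roy [3] treat fractional problems whose denominator is part of the input. When the denominator is free, degree bounds are known for polynomial certificates [1], but they do not apply to other lifts.

The *major goal* of this paper is to answer both questions for semidefinite lifts with free denominators. The lift is independent of the objective, and the relaxed objective is a supremum of linear-fractional functions, each of which reproduces the original objective. In this model we prove the following.

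(i) Denominators can reduce the order of a relaxation from $2^{\Omega(n^{1/4})}$ to $O(n^3)$ (Theorem 5.1).

(ii) For averages of functions of few variables, a gap of the quasiconvex moment relaxation carries over, with an explicit loss and more variables, to every sufficiently small lift (Theorem 6.1).

(iii) Lifts of order $2^{cn}$ give essentially no improvement over interval arithmetic for trilinear functions, and leave a constant gap for bilinear functions. Subdivision into $2^{cn}$ boxes does not help, if the lifts at the vertices of each face come from a fixed list of at most $2^{cn}$ lifts (Theorem 7.1).

Even with denominator 1 and no subdivision, (iii) gives bounds $2^{\Omega(n)}$ where [13] gives subexponential ones.

The main difficulty is that a denominator may put almost all of its weight on exponentially few points. Polynomially small errors, as in [13], are then too large. We use a Gram decomposition with exponentially small error, together with a scaling in the style of Forster [6] and a smoothed dual functional. The last two tools were combined in the study of sign-rank by Razborov and Sherstov [14]. We also recall a related smoothing of matrix square roots from a 2026 preprint of OpenAI on the semidefinite rank of matching matrices. We could not consult that preprint, and nothing here depends on it. We claim no priority for that idea or for the special case without denominators.

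The paper is organized as follows. Section 2 fixes the notation, and Section 3 defines the relaxations. Section 4 contains the decomposition. Convex and quasiconvex relaxations are separated in Section 5. Arbitrary denominators are treated in Section 6, and branch and bound methods in Section 7. Section 8 gives some conclusions.

## 2. Notations

By $\mathbb S^w_+$ we denote the cone of real symmetric positive semidefinite matrices of order $w$, and by $\preceq$ the corresponding partial order. We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$ and $\|A\|^2=\langle A,A\rangle$. Thus $\|A\|\le\operatorname{tr}A$ for $A\succeq0$. Unless stated otherwise, $\mathbb E$ is the uniform average over a finite set.

The vertex set of $[-1,1]^m$ is $C_m=\{-1,1\}^m$. A function on $C_m$ is identified with its expansion in the monomials $y^I=\prod_{i\in I}y_i$. This defines its degree and extends it to the box, where its extreme values are attained at vertices. The cone of sums of squares of functions of degree at most $d$ on $C_m$ is denoted by $\Sigma_d$. For $1\le d\le m$, there are at most $(em/d)^d$ monomials of degree at most $d$.

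Let $n\ge m\ell$. We divide the first $m\ell$ coordinates of $x\in\mathbb R^n$ into blocks $x^1,\dots,x^m$ of length $\ell$. A *selection* is a vector $s\in\{1,\dots,\ell\}^m$, and we put
$$x_s:=(x^1_{s_1},\dots,x^m_{s_m}),\qquad g_s(x):=g(x_s).$$
Hence $g_s$ is the function $g$ with renamed variables.

## 3. Quasiconvex semidefinite relaxations

A *lift of order $w$* on a nonempty set $\Omega$ is an arbitrary map $Y:\Omega\to\mathbb S^w_+$. Its *relaxed set* $R(Y)$ consists of all positive semidefinite matrices in the affine hull of $Y(\Omega)$. Diagonal lifts give polyhedra, and moment matrices give the relaxed sets of Lasserre [12].

Let $f:\Omega\to\mathbb R$. A pair $(a,b)$ of affine functions is *admissible* for $f$ if
$$b\ge0\ \text{ on }R(Y),\qquad a(Y(x))=f(x)\,b(Y(x))\ \text{ for all }x\in\Omega. \tag{1}$$
For $Z\in R(Y)$ we define, with values in $[-\infty,\infty]$,
$$\underline f(Z):=\inf\{t\in\mathbb R:\ a(Z)\le t\,b(Z)\text{ for all admissible }(a,b)\}. \tag{2}$$
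Apart from the convention for vanishing denominators, this is the supremum of the quotients $a/b$. Its sublevel sets are convex, and $\underline f(Y(x))\le f(x)$. So $\underline f$ is a quasiconvex lower bound function of $f$ in the lifted space.

The *quasiconvex bound* is
$$\operatorname{qc}(f,Y):=\inf_{Z\in R(Y)}\underline f(Z).$$
The *convex bound* $\operatorname{cv}(f,Y)$ is defined in the same way, using only pairs with $b=1$. Clearly
$$\operatorname{cv}(f,Y)\le\operatorname{qc}(f,Y)\le\inf_\Omega f.$$
Neither bound decreases if $Y$ and $f$ are restricted to a subset of $\Omega$. Both bounds commute with increasing affine transformations of $f$.

Definition (2) is a lifted form of the ratio rule in [9, Theorem 6.1], applied to all admissible representations of $f$ at once. It includes generalized eigenvalue problems [2]. Indeed, if $\mathcal A,\mathcal B$ are affine symmetric matrix functions with $\mathcal B\succeq0$ on $R(Y)$ and $\mathcal A(Y(x))=f(x)\mathcal B(Y(x))$, then every pair $(p^{\mathrm T}\mathcal Ap,\ p^{\mathrm T}\mathcal Bp)$ is admissible. We charge nothing for finding the pairs or for their number.

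Some restrictions are unavoidable. Let $f^*=\inf_\Omega f$ be finite. If the lift could depend on $f$, then $Y(x)=f(x)-f^*$ would be exact with order 1. If arbitrary quasiconvex objectives were allowed, then $\max\{a,f^*\}$ would be exact whenever $(a,1)$ is admissible.

For finite $\Omega$ we put $K:=1+\max_x\operatorname{tr}Y(x)$ and
$$\hat Y(x):=Y(x)\oplus\bigl(K-\operatorname{tr}Y(x)\bigr)\in\mathbb S^{w+1}_+.$$
The next lemma adapts the factorization theorem of [7,17].

**Lemma 3.1.** *Let $\Omega$ be finite and $\operatorname{qc}(f,Y)>\gamma$. Then there are $A,B\in\mathbb S^{w+1}_+$ such that*
$$\langle A,\hat Y(x)\rangle=(f(x)-\gamma)\,\langle B,\hat Y(x)\rangle>0\quad\text{for all }x\in\Omega. \tag{3}$$
*If $\operatorname{cv}(f,Y)>\gamma$, then we may assume $\langle B,\hat Y(x)\rangle=1$.*

**Proof.** The set $R_0:=\{Z\in R(Y):\operatorname{tr}Z\le K\}$ is compact and convex. At each of its points, some admissible pair satisfies $a-\gamma b>0$. By compactness, finitely many pairs suffice. By the minimax theorem, a convex combination of them satisfies $a-\gamma b>0$ on all of $R_0$. This combination is admissible, and it has $b=1$ in the convex case.

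Let $\mathcal L$ be the linear span of $\hat Y(\Omega)$. The map $Z\mapsto Z\oplus(K-\operatorname{tr}Z)$ identifies $R_0$ with the matrices of trace $K$ in $\mathcal L\cap\mathbb S^{w+1}_+$. Hence $a-\gamma b$ and $b$ define linear functionals on $\mathcal L$ which are nonnegative on this cone.

On the sum of the ranges of the $\hat Y(x)$, the matrix $\sum_x\hat Y(x)\in\mathcal L$ is positive definite. By conic duality on this subspace, both functionals are represented by positive semidefinite matrices. Now (1) gives (3). □

**Example 3.1.** For nonempty $S\subseteq\{1,\dots,n\}$, consider on $[0,1]^n$ the function
$$h_S(x):=2+u^2-3\sum_{i\in S}x_i^2,\qquad u:=\sum_{i\in S}x_i. \tag{4}$$
In the following all indices run over $S$. Newton's identity
$$6\sum_{i<j<k}x_ix_jx_k=u^3-3u\sum_i x_i^2+2\sum_i x_i^3$$
yields
$$u\,h_S=6\sum_{i<j<k}x_ix_jx_k+2\sum_ix_i(1-x_i^2).$$
Moreover, $h_S+u=1+(u-1)^2+3\sum_i x_i(1-x_i)$. Therefore
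$$h_S=\frac{h_S^2+6\sum_{i<j<k}x_ix_jx_k+2\sum_ix_i(1-x_i^2)}{1+(u-1)^2+3\sum_ix_i(1-x_i)}. \tag{5}$$

Let $v(x)$ be the vector of all monomials of degree at most 2 in $x_1,\dots,x_n$. Let $Y(x)$ be the direct sum of $v(x)v(x)^{\mathrm T}$ and the diagonal matrix of all products $x_ix_jx_k$, $x_i(1-x_i^2)$ and $x_i(1-x_i)$. This lift has order $O(n^3)$ and does not depend on $S$.

Formula (5) gives an admissible pair with $a\ge0$ and $b\ge1$ on $R(Y)$. Since $h_S$ vanishes at the $i$th unit vector for $i\in S$, we obtain
$$\operatorname{qc}(h_S,Y)=0=\min_{[0,1]^n}h_S.$$

## 4. Decomposition of matrix functions

We show that a positive semidefinite matrix function, conditioned on a typical selection of its variables, is very close to a sum of squares of low degree. We begin with one block.

**Lemma 4.1.** *Let $V:C_\ell\to\mathbb S^w_+$, and put $U(y):=(1,\ \ell^{-1/4}y)^{\mathrm T}\otimes\mathrm{Id}$ for $y=\pm1$. Then there are $W_1,\dots,W_\ell\in\mathbb S^{2w}_+$ with*
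$$\mathbb E[V(x)\mid x_i=y]=U(y)^{\mathrm T}W_iU(y),\qquad \frac1\ell\sum_{i=1}^\ell\|W_i\|^2\le\mathbb E\|V\|^2 .$$

**Proof.** Put $V_0:=\mathbb EV$, $V_i:=\mathbb E[x_iV]$ and $\lambda:=\sqrt\ell$. The conditional expectations are $V_0\pm V_i\succeq0$. Fix $i$, and define symmetric matrices $G,H$ by
$$G\pm H=(V_0\pm V_i)^{1/2}.$$
Then
$$V_0=G^2+H^2,\qquad V_i=GH+HG,\qquad -G\preceq H\preceq G.$$
We take $W_i:=(G,\ \ell^{1/4}H)^{\mathrm T}(G,\ \ell^{1/4}H)$. Then $U(y)^{\mathrm T}W_iU(y)=(G+yH)^2$, as required. Moreover,
$$\|W_i\|^2=\|G^2+\lambda H^2\|^2=\|V_0\|^2+2(\lambda-1)\operatorname{tr}(G^2H^2)+(\lambda^2-1)\operatorname{tr}H^4. \tag{6}$$

In an orthonormal eigenbasis of $H$ we have $(G^2)_{jj}\ge G_{jj}^2\ge H_{jj}^2$. Hence $\operatorname{tr}H^4\le\operatorname{tr}(G^2H^2)$. Since $G\succeq0$, we also have
$$\|V_i\|^2=2\operatorname{tr}(G^2H^2)+2\|G^{1/2}HG^{1/2}\|^2\ge2\operatorname{tr}(G^2H^2).$$
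Using $\lambda^2+2\lambda-3\le2\lambda^2$, we obtain from (6)
$$\|W_i\|^2\le\|V_0\|^2+\ell\,\|V_i\|^2 .$$
The average of the right-hand side over $i$ is $\|V_0\|^2+\sum_{i=1}^\ell\|V_i\|^2$. By Bessel's inequality this is at most $\mathbb E\|V\|^2$. □

The lemma does not depend on $w$, and its output is again positive semidefinite. It can therefore be iterated without loss.

**Theorem 4.1.** *Let $n\ge m\ell$, $d\ge1$, $\sqrt\ell\ge m/d$, and $V:C_n\to\mathbb S^w_+$. Then there are numbers $\nu_s\ge0$, indexed by the selections, with*
$$\mathbb E_s\,\nu_s^2\le2\Bigl(\frac{e^2m}{d\sqrt\ell}\Bigr)^{d}\,\mathbb E\|V\|^2 \tag{7}$$
*and the following property. For every $s$ and every $A\in\mathbb S_+^w$, the function*
$$y\mapsto\mathbb E\bigl[\langle A,V(x)\rangle\mid x_s=y\bigr] \tag{8}$$
*differs from an element of $\Sigma_d$ by at most $\nu_s\operatorname{tr}A$ at each point of $C_m$.*

**Proof.** Averaging over the coordinates outside the blocks does not increase $\mathbb E\|V\|^2$. So we may assume $n=m\ell$.

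Apply Lemma 4.1 to the first block, for each fixed value of the other blocks. For every $s_1$ this gives a function of $x^2,\dots,x^m$ with values in $\mathbb S^{2w}_+$. Apply the lemma to this function and the second block, and continue.

The matrices $U(y_j)$ do not depend on $x$, so they can be taken out of all later averages. After $m$ steps we have positive semidefinite matrices $W^s$, with $w\times w$ blocks $W^s_{IJ}$ for $I,J\subseteq\{1,\dots,m\}$, such that
$$\mathbb E[V(x)\mid x_s=y]=\sum_{I,J}\ell^{-(|I|+|J|)/4}\,y^Iy^J\,W^s_{IJ},\qquad\mathbb E_s\|W^s\|^2\le\mathbb E\|V\|^2 .$$

For $A\succeq0$, the scalar matrix $(\langle A,W^s_{IJ}\rangle)_{I,J}$ is positive semidefinite. Hence the terms with $|I|,|J|\le d$ contribute an element of $\Sigma_d$ to (8). By the Cauchy–Schwarz inequality, the other terms contribute at most $\delta\|W^s\|\,\|A\|$ in absolute value, where $\lambda:=\sqrt\ell$ and
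$$\delta^2:=\sum_{\max(|I|,|J|)>d}\lambda^{-|I|-|J|}.$$
Put $\kappa:=\lambda d/m\ge1$. Then
$$\sum_I\lambda^{-|I|}\le e^{d},\qquad\sum_{|I|>d}\lambda^{-|I|}\le\kappa^{-d}\Bigl(1+\frac\kappa\lambda\Bigr)^m\le\Bigl(\frac e\kappa\Bigr)^d .$$
Thus $\delta^2\le2(e^2/\kappa)^d$, and $\nu_s:=\delta\|W^s\|$ has the stated properties. □

## 5. Convex versus quasiconvex relaxations

The first application shows that the denominator in Example 3.1 cannot be replaced by a better lift of polynomial order.

**Theorem 5.1.** *Let $h_S$ be the functions (4) on $[0,1]^n$.*

(a) *There is a lift $Y$ of order $O(n^3)$ with $\operatorname{qc}(h_S,Y)=\min h_S=0$ for all nonempty $S$.*

(b) *Every lift $Y$ with $\operatorname{cv}(h_S,Y)>-1/100$ for all nonempty $S$ has order $2^{\Omega(n^{1/4})}$.*

**Proof.** Part (a) is Example 3.1. For (b), we restrict $Y$ to $\{0,1\}^n$, which we identify with $C_n$. There $h_S=(u-1)(u-2)$. Lemma 3.1 gives $h_S+1/100=\langle A_S,\hat Y\rangle$ with $A_S\succeq0$.

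We first rescale, in the spirit of [4]. Work on the sum of the ranges of the $\hat Y(x)$, and let $D$ maximize the determinant over their convex hull. The optimality condition gives $\langle D^{-1},\hat Y(x)\rangle\le w+1$. Hence
$$V(x):=D^{-1/2}\hat Y(x)D^{-1/2}$$
satisfies $\|V(x)\|\le w+1$. For $|S|=m\ge2$, the matrix $A'_S:=D^{1/2}A_SD^{1/2}$ satisfies
$$\operatorname{tr}A'_S=\langle A_S,D\rangle\le\max_{\{0,1\}^n} h_S+1/100\le m^2.$$

Put $m:=16d^2$ and $\ell:=(480d)^2$, where $d$ is the largest integer with $m\ell\le n$. For large $n$ we have $d=\Theta(n^{1/4})$. By (7), some selection has $\nu_s\le\sqrt2\,2^{-d}(w+1)$. Let $S$ be its set of coordinates. It suffices to prove that $m^2\nu_s>1/100$.

Suppose not. By Theorem 4.1 there is a vector $P(y)$ of polynomials of degree at most $d$ on $\{0,1\}^m$ with
$$(u-1)(u-2)\le|P(y)|^2\le(u-1)(u-2)+1/50,\qquad u=\sum_iy_i .$$
We finish with the polynomial method, as in [10]. Average $P(y)^{\mathrm T}P(0)/|P(0)|^2$ over all permutations of the coordinates. The result has the form $p(u)$, where $p$ is a univariate polynomial of degree at most $d$, and
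$$p(0)=1,\qquad|p(1)|,\ |p(2)|\le1/10,\qquad|p(j)|\le j\quad(j=1,\dots,m).$$

The polynomial $q(t):=(1-p(t))/t$ satisfies $|q(j)|\le2$ for $j=1,\dots,m$, and $q(1)-q(2)\ge0.35$. Let $\tau:=\max_{[1,m]}|q'|$. Then $\tau\ge0.35$, and $|q|\le2+\tau/2$ on $[1,m]$. Markov's inequality for polynomials gives $\tau\le d^2(4+\tau)/(m-1)$. Hence $d^2>(m-1)/13$, which contradicts $m=16d^2$. □

## 6. Relaxations with arbitrary denominators

In this section the objective has the form
$$g=\frac1M\sum_{j=1}^Mg_j,\qquad g_j:C_m\to[0,1], \tag{9}$$
where each $g_j$ depends only on a specified nonempty set of at most $k$ variables. Let $\theta_i$ be the fraction of these sets which contain $i$, and put
$$\Lambda:=\Bigl(m\sum_i\theta_i^2\Bigr)^{1/2}\ge\sum_i\theta_i\ge1 .$$
If all variables occur equally often, then $\Lambda\le k$.

The *quasiconvex moment bound* $\mu_d(g)$ is the least number $\mu$ for which some linear functional $L$ on the functions on $C_m$ satisfies
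$$L(1)=1,\qquad L\ge0\text{ on }\Sigma_{d+k},\qquad L((\mu-g)\sigma)\ge0\text{ for all }\sigma\in\Sigma_d. \tag{10}$$
This is a generalized eigenvalue problem. The first two conditions imply $|L(y^I)|\le1$ for $|I|\le2(d+k)$, so the least value exists. A nonnegative function of $k$ variables is the square of a function of degree at most $k$. In particular, $\mu_d(g)\ge L(g)\ge0$.

The following theorem says that a small lift improves substantially on $\mu_d(g)$ for very few selections. The lift need only be defined on a part of the vertex set.

**Theorem 6.1.** *Let $g$ be as in (9), and let $k\le d\le m/2$. Put*
$$\beta:=em/d,\qquad\gamma:=\mu_d(g)+3\Lambda\sqrt{d/m},$$
*and let $\ell\ge\beta^{26}$ and $n\ge m\ell$. Let $Y$ be a lift of order $w$ on a set $\Omega\subseteq C_n$ with $\rho\,2^n$ elements. Then the fraction of the selections $s$ with $\operatorname{qc}(g_s,Y)>\gamma$ is at most*
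$$18\,(w+1)^5\rho^{-4}\beta^{-d}. \tag{11}$$

We need two lemmas. The equation in (3) is preserved when each $\hat Y(x)$ is multiplied by its own nonnegative weight. The first lemma finds weights under which no denominator is too concentrated. It is a matrix variant of the scaling in [6], and the proof uses the fixed point map of Tyler [16].

**Lemma 6.1.** *Let $\Omega$ be finite, and let $Y(x)\in\mathbb S^w_+$ be nonzero for $x\in\Omega$. Then there are numbers $\omega(x)\ge0$ and a matrix $D\succeq0$ of trace 1 such that*
$$\omega(x)Y(x)\preceq D\quad(x\in\Omega),\qquad\mathbb E_{x\in\Omega}\,\omega(x)Y(x)\succeq D/w .$$

**Proof.** For positive definite $D$, put
$$\omega_D(x):=1/\langle D^{-1},Y(x)\rangle,\qquad T(D):=\mathbb E\,\omega_DY.$$
The matrix $\omega_D(x)D^{-1/2}Y(x)D^{-1/2}$ has trace 1. Hence $\omega_D(x)Y(x)\preceq D$ and $\langle D^{-1},T(D)\rangle=1$.

For $\varepsilon>0$, the continuous map
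$$D\mapsto\frac{T(D)+\varepsilon\,\mathrm{Id}}{\operatorname{tr}(T(D)+\varepsilon\,\mathrm{Id})}$$
sends the compact convex set $\{D:\operatorname{tr}D=1,\ D\succeq\varepsilon(1+\varepsilon w)^{-1}\mathrm{Id}\}$ into itself. By Brouwer's theorem, $T(D)+\varepsilon\,\mathrm{Id}=tD$ for some $D$ in this set and some $t>0$. The inner product with $D^{-1}$ gives $tw\ge1$.

Since $\omega_D(x)\le1/\operatorname{tr}Y(x)$, we can pass to a convergent subsequence as $\varepsilon\to0$. □

The second lemma makes the last inequality in (10) strict, by an amount that is uniform in $\sigma$.

**Lemma 6.2.** *Under the assumptions of Theorem 6.1 there is a linear functional $L'$ such that, for all $\sigma\in\Sigma_d$ and all functions $u$ of degree at most $2d+k$,*
$$L'(\sigma)\ge0,\qquad L'((\gamma-g)\sigma)\ge\beta^{-3d}\,\mathbb E\sigma,\qquad|L'(u)|\le\beta^{2d}\max_{C_m}|u| . \tag{12}$$

**Proof.** Let $L$ satisfy (10) with $\mu=\mu_d(g)$. Let $\xi\in C_m$ have independent coordinates, each equal to $-1$ with probability $\varepsilon:=d/m$. Denote the expectation by $\mathbb E_\varepsilon$, and define
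$$L'(u):=\mathbb E_\varepsilon\,L\bigl(u(y\circ\xi)\bigr).$$
Here $\circ$ is the entrywise product, and $L$ acts on $y$.

The first inequality in (12) is clear. There are at most $\beta^{3d}$ monomials of degree at most $2d+k\le3d$, and $|L'(y^I)|\le1$ for each of them. The third inequality follows from the Cauchy–Schwarz inequality and Parseval's identity.

For the second inequality we may take $\sigma=p^2$, where $p=\sum_{|I|\le d}p_Iy^I\ne0$. The function
$$H(\xi):=L\bigl(p(y\circ\xi)^2\bigr)=\sum_{I,J}p_Ip_JL(y^Iy^J)\,\xi^I\xi^J$$
belongs to $\Sigma_d$, and its uniform average is $\mathbb Ep^2$.

If $\xi$ changes no variable of $g_j$, then $g_j(y\circ\xi)=g_j(y)$. Otherwise we use that $1-g_j(y\circ\xi)+g_j(y)$ is a nonnegative function of at most $k$ variables, and hence a square. With (10) we obtain
$$L\bigl((\gamma-g(y\circ\xi))\,p(y\circ\xi)^2\bigr)\ge\Bigl(\gamma-\mu-\sum_{i:\,\xi_i=-1}\theta_i\Bigr)H(\xi). \tag{13}$$

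Let $\mathbf 1_i$ be the indicator of $\xi_i=-1$, and put $\chi_i:=(\mathbf 1_i-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. The products $\chi^I$ are orthonormal for $\mathbb E_\varepsilon$, and $\chi_i^2\le1/\varepsilon\le\beta$. Each summand $q^2$ of $H$ has an expansion $q=\sum_{|I|\le d}q_I\chi^I$. The Cauchy–Schwarz inequality gives $\max q^2\le\beta^{2d}\,\mathbb E_\varepsilon q^2$. Therefore
$$\mathbb E_\varepsilon H\ge\beta^{-2d}\max H\ge\beta^{-2d}\,\mathbb Ep^2. \tag{14}$$

Splitting $q$ into the terms without $i$ and the terms with $i$, we get
$$\mathbb E_\varepsilon[\mathbf 1_iq^2]\le2\varepsilon\sum_{I\not\ni i}q_I^2+2\sum_{I\ni i}q_I^2 .$$
Hence the numbers $\pi_i:=\mathbb E_\varepsilon[\mathbf 1_iH]/\mathbb E_\varepsilon H\in[0,1]$ satisfy $\sum_i\pi_i\le2\varepsilon m+2d=4d$. It follows that
$$\sum_i\theta_i\pi_i\le\Bigl(\sum_i\theta_i^2\Bigr)^{1/2}\Bigl(\sum_i\pi_i\Bigr)^{1/2}\le2\Lambda\sqrt{d/m}.$$
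Averaging (13) now gives
$$L'((\gamma-g)p^2)\ge\Lambda\sqrt{d/m}\;\mathbb E_\varepsilon H .$$
Since $\Lambda\sqrt{d/m}\ge\beta^{-d}$, inequality (14) completes the proof. □

**Proof of Theorem 6.1.** Put $N:=(w+1)/\rho$. Apply Lemma 6.1 to $\hat Y$. On the range of $D$, define
$$V(x):=\omega(x)D^{-1/2}\hat Y(x)D^{-1/2}\quad(x\in\Omega),\qquad V(x):=0\quad(x\in C_n\setminus\Omega).$$
Then
$$0\preceq V(x)\preceq\mathrm{Id},\qquad\mathbb EV\succeq N^{-1}\mathrm{Id}. \tag{15}$$
The function $V$ does not depend on $s$. We have $e^2m/(d\sqrt\ell)\le\beta^{-11}$, so Theorem 4.1 provides numbers $\nu_s$ with
$$\mathbb E_s\nu_s^2\le2(w+1)\beta^{-11d}. \tag{16}$$

Suppose that $\operatorname{qc}(g_s,Y)>\gamma$. Then $0\le\gamma<1$, and hence $|g-\gamma|\le1$. Take $A,B$ from Lemma 3.1, and put $A':=D^{1/2}AD^{1/2}$ and $B':=D^{1/2}BD^{1/2}$. The range of $\omega(x)\hat Y(x)$ is contained in that of $D$. Thus (3) gives
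$$\langle A',V(x)\rangle=(g(x_s)-\gamma)\,\langle B',V(x)\rangle\quad\text{for all }x\in C_n. \tag{17}$$

Some weight $\omega(x)$ is positive, so (3) also shows that $B'\ne0$. We normalize the pair by $\operatorname{tr}B'=1$. Then (15) and (17) yield
$$\mathbb E\langle B',V\rangle\ge N^{-1},\qquad N^{-1}\operatorname{tr}A'\le\mathbb E\langle A',V\rangle\le1 .$$

Now condition (17) on $x_s=y$, and apply Theorem 4.1 to $A'$ and $B'$. We obtain $\sigma_A,\sigma_B\in\Sigma_d$ with
$$\max_{C_m}|\sigma_A+(\gamma-g)\sigma_B|\le2N\nu_s,\qquad\mathbb E\sigma_B\ge N^{-1}-\nu_s .$$
Lemma 6.2 gives
$$\beta^{-3d}(N^{-1}-\nu_s)\le L'\bigl(\sigma_A+(\gamma-g)\sigma_B\bigr)\le2\beta^{2d}N\nu_s .$$
Hence $\nu_s\ge(3N^2\beta^{5d})^{-1}$. By (16), the fraction of selections with this property is at most $18(w+1)N^4\beta^{-d}$, which is (11). □

## 7. Branch and bound methods

Let $X=[-1,1]^n$. The vertices of $X$ which lie in a subbox form the vertex set of a face of $X$, or the empty set.

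A *scheme of size $Q$* assigns to every face of $X$ a list of at most $Q$ lifts on its vertex set, each of order at most $Q$. We say that the scheme *proves* $f>\gamma$ if $X$ can be covered by at most $Q$ subboxes $X_t$, with lifts $Y_t$ on $X_t$, such that

(i) $\operatorname{qc}(f,Y_t)>\gamma$ for every $t$;

(ii) if $X_t$ contains vertices of $X$, then the restriction of $Y_t$ to them belongs to the list of the corresponding face.

The boxes, the choices from the lists and the denominators may all depend on $f$. For example, condition (ii) holds if one fixed lift on $X$ is carried to each subbox by the increasing affine change of each coordinate.

**Theorem 7.1.** *For every $\eta\in(0,1/10]$ there are $c>0$ and $n_0$ such that for every $n\ge n_0$ there exist finite indexed families $\mathcal F_3$ and $\mathcal F_2$ of functions on $X$ with the following properties.*

(a) *Every $f\in\mathcal F_3$ is an average of terms $\pm x_ix_jx_k$ with distinct indices, and $|f|\le\eta$ on $X$. A scheme of size $2^{cn}$ proves $f>-1+\eta$ for at most a fraction $2^{-cn}$ of $\mathcal F_3$.*

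(b) *Every $f\in\mathcal F_2$ is a linear combination of $1$, the $x_i$ and the $x_ix_j$ with $i\ne j$, and $1/20\le f\le1$ on $X$. A scheme of size $2^{cn}$ proves $f>\eta$ for at most a fraction $2^{-cn}$ of $\mathcal F_2$.*

The proof uses the following theorem of Grigoriev [8] and Schoenebeck [15]. Fix an integer $\Delta\ge1$. Choose $M=\Delta r$ three-element sets $T_j\subseteq\{1,\dots,r\}$ and signs $\varepsilon_j$ independently and uniformly. There is $\alpha=\alpha(\Delta)>0$ such that, with probability tending to 1 as $r\to\infty$, some linear functional $L$ on the functions on $C_r$ satisfies
$$L(1)=1,\qquad L(p^2)\ge0,\qquad L\bigl((1+\varepsilon_jy^{T_j})p^2\bigr)=0 \tag{18}$$
for all $j$ and all $p$ of degree at most $\alpha r$.

**Proof.** *The trilinear function.* Take $\Delta:=\lceil2/\eta^2\rceil$, and put
$$F:=\frac1M\sum_j\varepsilon_jy^{T_j},\qquad g_j:=\frac{1+\varepsilon_jy^{T_j}}2,\qquad g:=\frac1M\sum_jg_j=\frac{1+F}2 .$$
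By Hoeffding's inequality, $|F|\le\eta$ on $C_r$ except with probability at most $2^{r+1}e^{-r}$. Each $M\theta_i$ is binomial with parameters $M$ and $3/r$. So $\Lambda^2$ has expectation at most 12, and $\Lambda\le5$ with probability greater than $1/2$.

For large $r$ we can therefore fix an instance which has both properties and satisfies (18). Then $\mu_d(g)=0$ whenever $d+3\le\alpha r$.

*The bilinear function.* For $T_j=\{i_1,i_2,i_3\}$ we introduce a variable $z_j=\pm1$ and put
$$t_j:=y_{i_1}+y_{i_2}-\varepsilon_jy_{i_3},\qquad g'_j:=\frac{(t_j-1-2z_j)^2}{36},\qquad g':=\frac1M\sum_jg'_j .$$
On $C_{r+M}$ the function $g'$ has degree at most 2. It has the form (9) with $k=4$ and $\Lambda^2\le26(1+\Delta)$.

If $g_j=0$, then $t_j\in\{3,-1\}$. Otherwise $t_j\in\{1,-3\}$. In both cases $\min_{z_j}g_j'=g_j/9$. Hence $g'\ge(1-\eta)/18\ge1/20$.

Substitute for each $z_j$ a minimizing value, which is a function of three variables, and then apply $L$. The substitution multiplies degrees by at most 3. The resulting functional shows that $\mu_d(g')=0$ whenever $3(d+4)\le\alpha r$.

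*The families.* We treat both functions together, with $m=r$ for $g$ and $m=r+M$ for $g'$. Put $d:=\lfloor\alpha'r\rfloor$. The constant $\alpha'>0$ is chosen so small that, for large $r$, the above conditions on $d$ hold, $k\le d\le m/2$, and $3\Lambda\sqrt{d/m}\le\eta/2$.

Then $\beta=em/d$ is bounded in terms of $\eta$. So we can fix $\ell\ge\beta^{26}$ depending only on $\eta$. Let $r$ be maximal with $m\ell\le n$. Then $d\ge c_1n$ for some $c_1=c_1(\eta)>0$. We define
$$\mathcal F_3:=(F_s)_s,\qquad\mathcal F_2:=(g'_s)_s .$$
The bounds on the ranges hold at the vertices, and hence on $X$.

*Counting.* Suppose that a scheme of size $2^{cn}$ proves $F_s>-1+\eta$, or equivalently $g_s>\eta/2$. One of the boxes contains at least $2^{(1-c)n}$ vertices of $X$. These belong to a face of codimension at most $cn$. By restriction, one of the lifts $Y$ in the list of this face satisfies $\operatorname{qc}(g_s,Y)>\eta/2$.

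There are at most $(2e/c)^{cn}$ such faces. Apply Theorem 6.1 to every lift in their lists, with $\rho\ge2^{-cn}$. The fraction of selections in question is at most
$$\Bigl(\frac{2e}c\Bigr)^{cn}\cdot2^{cn}\cdot18\,(2^{cn}+1)^5\cdot2^{4cn}\cdot e^{-c_1n}.$$
For small $c$ and large $n$ this is at most $2^{-cn}$. The same argument applies to $g'$. □

The natural interval extension of each function in (a) gives the lower bound $-1$, while the minimum is at least $-\eta$. Thus exponentially many quasiconvex relaxations of exponential order leave almost all of the overestimation in place.

Only the constant $c$ can be improved. The diagonal lift with the $2^n$ entries $\prod_i(1\pm x_i)/2$ gives the exact convex bound for every multilinear function on $X$.

**Corollary 7.1.** *Every spectrahedron which projects onto the cut polytope of the complete graph on $n+1$ nodes is defined by matrices of order $2^{\Omega(n)}$.*

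**Proof.** This polytope is affinely isomorphic to the convex hull of the points $\bigl((x_i)_i,(x_ix_j)_{i<j}\bigr)$ with $x\in C_n$. Choosing a preimage of each point gives a lift $Y$ on $C_n$ with
$$\operatorname{qc}(g'_s,Y)\ge\operatorname{cv}(g'_s,Y)\ge1/20$$
for all selections $s$. Take $\eta=1/40$ in the preceding construction, and apply Theorem 6.1 with $\rho=1$. This gives $18(w+1)^5\ge e^{c_1n}$. □

## 8. Conclusions

We have compared convex and quasiconvex relaxations over semidefinite lifts which are fixed independently of the objective. A single denominator can reduce the order of a relaxation from $2^{\Omega(n^{1/4})}$ to $O(n^3)$. Thus the gain from quasiconvexity cannot always be recovered by choosing a better convex relaxation. On the other hand, no choice of denominators avoids exponential size for general bilinear and trilinear functions, even for rough bounds and with the subdivisions of Section 7.

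The results concern objectives of the form (2) and boxes which are discarded by their bounds. They do not cover other discarding tests, branching on general hyperplanes, or unrestricted dependence of the lift on the objective. We have made no attempt to optimize the constants. We do not know whether the separation in Theorem 5.1 can be increased to $2^{\Omega(n)}$ for some other family.
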